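\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf A Krylov-type estimate for superprocesses with controlled drift and its application to Borel feedback controls}
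\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a super-Brownian motion on $\R^d$, with constant volatility $\sigma>0$ and constant branching rate $\gamma>0$, whose particles are given a bounded predictable drift. Even a constant drift makes the law of the path singular with respect to the uncontrolled law. We prove that the relative entropy of the time marginals, integrated over time, is nevertheless at most $8/(\gamma\sigma^2)$ times the expected energy of the drift. The proof redistributes the drift along ancestral lines by means of a causal Littlewood--Paley kernel.

It follows that the martingale problem has a solution for every bounded Borel feedback drift $b(t,x,\mu)$. We prove uniqueness in law when $b$ is bounded and jointly continuous, and when such a drift is perturbed by a bounded Borel term $b^m$ with $\sup_{t,\mu}\int|b^m|^2d\mu<\gamma\sigma^2/16$. Three counterexamples delimit these results. Uniqueness fails for a time-dependent drift if $1/16$ is replaced by a large constant. Existence fails for a bounded predictable drift that depends on the past of the process. Existence also fails for a Borel Markov feedback acting on the volatility or on the branching rate, although both stay bounded and bounded away from zero.
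\end{abstract}

\bigskip
\noindent{\bf Keywords.} Controlled superprocesses, Krylov estimate, relative entropy, martingale problem, measurable feedback

\section{Introduction}\label{sec1}

Dynamic programming produces a candidate optimal control by minimizing a Hamiltonian pointwise, and the minimizer is in general only a Borel function of the state. One must then solve the state equation with Borel coefficients. For nondegenerate diffusions in $\R^d$ this is always possible. Girsanov's theorem handles a measurable drift, and Krylov's estimate on occupation measures handles a measurable diffusion matrix \cite{Kr,SV}.

For superprocesses whose particles interact through the whole population, much less is known. Solutions of the martingale problem can be constructed by compactness when the coefficients are continuous \cite{MR}. For interactions in the spatial motion, uniqueness was obtained under Lipschitz conditions by Perkins and by Donnelly and Kurtz \cite{Pe92,DK}; see \cite[Chapter V]{Pe02}. Recent work treats continuous density-dependent branching rates in dimension one \cite{LXY}. Measurable dependence on the population is classical for the growth rate, thanks to Dawson's Girsanov theorem \cite{Da}, but that theorem does not apply to the drift.

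Controlled superprocesses were introduced by Ocello \cite{Oc}, whose Proposition 3.1 asserts existence and uniqueness for every predictable control. Li \cite[Remark 2.7]{Li} questioned this assertion, on the ground that no method is available for Borel coefficients. Accordingly, the verification theorem \cite[Theorem 4.4]{Li} takes the solvability of the closed-loop problem as a hypothesis. Both finite-dimensional tools are indeed missing. Superprocesses with different drifts can have mutually singular path laws, and the space of finite measures carries no Lebesgue measure in which to state Krylov's estimate.

We answer this question for constant $\sigma,\gamma>0$ and bounded drifts, in every dimension. Let $P_t$ be the law at time $t$ of a superprocess $\mu$ with predictable drift $\beta$, and let $Q_t$ be the law for zero drift and the same initial measure. Our basic estimate is
\[
\int_0^T H(P_t\,|\,Q_t)\,dt\le \frac{8}{\gamma\sigma^2}\,\E\int_0^T\!\!\int_{\R^d}|\beta_t(x)|^2\,\mu_t(dx)\,dt .
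\]
It implies that every bounded Borel feedback drift $b(t,x,\mu)$ admits a solution. An $L^2$ version gives uniqueness for bounded jointly continuous drifts, with no assumption on the modulus of continuity, and for small Borel perturbations of them. In contrast with finite dimensions, uniqueness can fail for large time-dependent Borel perturbations. Finally, Li's objection is justified: existence can fail for a path-dependent drift, and for a Markov feedback acting on $\sigma$ or $\gamma$.

The difficulty is a logarithmic divergence. The population at time $t$ has about $2\mu_s(\R^d)/(\gamma(t-s))$ ancestors at time $s$. Removing the drift of these ancestors by Girsanov's theorem therefore costs an entropy of order $\int^t ds/(t-s)=\infty$. However, $\mu_t$ depends only on the total displacement of each ancestral line. We replace the drift by another adapted drift with the same total displacement, obtained by convolving its past with a kernel of width $t-s$ and integral zero. The new cost is a square function, whose integral over $t$ is computed by Plancherel's theorem.

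Several ideas are borrowed. Moving a drift in time in order to compare marginals of mutually singular processes is the time-shifted Girsanov method of Mattingly and Suidan \cite{MS}; see also \cite{MRS}. What we add to it is the use of ancestral lines and of a mean-zero kernel, which reaches the borderline case. We pass to particles through the Poisson representation of superprocesses \cite{KR} and a Markovian projection as in \cite{Gy}. The uniqueness proof follows the perturbation and localization scheme of Stroock and Varadhan \cite{SV}. Priola \cite{Pr} treated drifts of the same critical order, under a H\"older condition, for equations with additive noise. Our nonuniqueness example uses von Neumann's error correction by repeated majority votes \cite{vN}.

Section \ref{sec2} fixes the notation and reduces the marginals of a controlled superprocess to those of a particle system. Section \ref{sec3} proves the entropy estimate. Section \ref{sec4} contains the existence and uniqueness theorems, and Section \ref{sec5} the counterexamples.

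\section{Notations and Preliminaries}\label{sec2}

Throughout, $d\ge1$ and $T>0$ are fixed. The parameters $\sigma,\gamma>0$ are constants, except where Section \ref{sec5} says otherwise.

\subsection{Finite measures and relative entropy}

Let $M(\R^d)$ be the Polish space of finite measures on $\R^d$ with the weak topology, and fix a metric for it. We write $\la\varphi,\mu\ra$ or $\mu(\varphi)$ for an integral, and $|\mu|=\la1,\mu\ra$.

The relative entropy of two probability measures is $H(P|Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $+\infty$ otherwise. It does not increase under measurable maps, it is jointly lower semicontinuous for weak convergence, and it controls the total variation distance by Pinsker's inequality. For every event $A$,
\begin{equation}\label{entineq}
P(A)\log\frac1{Q(A)}\le H(P|Q)+\log2 .
\end{equation}

\subsection{Controlled superprocesses}

\begin{definition}\label{defMP}
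On a filtered probability space, let $\beta_t(x)$ be a bounded $\R^d$-valued random field, measurable for the product of the predictable $\sigma$-algebra and $\mathscr B(\R^d)$. A continuous adapted $M(\R^d)$-valued process $(\mu_t)_{t\le T}$ is a superprocess with drift $\beta$, started from $\lambda\in M(\R^d)$, if $\mu_0=\lambda$ and, for every $\varphi\in C_b^2(\R^d)$,
\begin{equation}\label{MP}
\cM_t(\varphi)=\la\varphi,\mu_t\ra-\la\varphi,\lambda\ra-\int_0^t\Big\la\frac{\sigma^2}2\Delta\varphi+\beta_s\cdot\nabla\varphi,\mu_s\Big\ra ds
\end{equation}
is a local martingale with quadratic variation $\int_0^t\gamma\la\varphi^2,\mu_s\ra ds$. If $\beta_t(x)=b(t,x,\mu_t)$ for a Borel function $b$, the law of $\mu$ on $C([0,T];M(\R^d))$ is called a solution of $\mathrm{MP}(b,\lambda)$.
\end{definition}

Equivalently, as in \cite{Oc,Li}, for all $F\in C_b^2(\R)$ and $\varphi\in C_b^2(\R^d)$ the process
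\begin{equation}\label{MPF}
F(\la\varphi,\mu_t\ra)-\int_0^t\Big\la F'(\la\varphi,\mu_s\ra)\Big(\frac{\sigma^2}2\Delta\varphi+\beta_s\cdot\nabla\varphi\Big)+\frac\gamma2F''(\la\varphi,\mu_s\ra)\varphi^2,\mu_s\Big\ra ds
\end{equation}
is a martingale. All our statements extend to other starting times by translation. The following facts are standard.

\begin{lemma}\label{standard}
\begin{itemize}
\item[(i)] The law of $(|\mu_t|)_{t\le T}$ does not depend on the drift, $\E|\mu_t|=|\lambda|$, and $\sup_t|\mu_t|$ has moments of all orders.
\item[(ii)] For each $B$, the laws of the superprocesses started from $\lambda$ with $|\beta|\le B$ form a tight set.
\item[(iii)] If $b$ is bounded and Lipschitz, then $\mathrm{MP}(b,\lambda)$ has a solution.
\end{itemize}
\end{lemma}
\begin{proof}
The total mass is a Feller diffusion, which gives (i).

By (i) and Kolmogorov's criterion, the processes $\la\varphi,\mu_\cdot\ra$ are tight for each $\varphi\in C_b^2$. Let $0\le\varphi_R\le1$ vanish for $|x|\le R$, equal one for $|x|\ge2R$, and have first and second derivatives $O(1/R)$. Then $\E\la\varphi_R,\mu_t\ra\le\la\varphi_R,\lambda\ra+C/R$. By \eqref{MP} and Doob's inequality, $\E\sup_t\la\varphi_R,\mu_t\ra\to0$ uniformly in $\beta$ as $R\to\infty$. Jakubowski's criterion \cite[Section II.4]{Pe02} now gives (ii).

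For (iii), take a time grid and use the drift $b(t_k,\cdot,\mu_{t_k})$ on $(t_k,t_{k+1}]$. On each interval this is an ordinary superdiffusion. Let the mesh tend to zero, and use (ii) and the continuity of $b$ to pass to the limit in \eqref{MPF}.
\end{proof}

\subsection{Branching particle systems}

Fix $n\ge1$ and put $r=n\gamma/2$. The configuration space is $\mathbf E=\bigsqcup_{k\ge0}(\R^d)^k$. Functions and measures on $\mathbf E$ are understood to be symmetric. For $\bx=(x_1,\dots,x_k)$, we write $\bx+y$ and $\bx-x_i$ for the configurations with a point added or removed, and $\mu_\bx=n^{-1}\sum_i\delta_{x_i}$. A \emph{drift field} is a uniformly bounded Borel family $v_i(t,\bx)\in\R^d$, $1\le i\le k$, which is permuted along with the coordinates of $\bx$.

The particle system with drift field $v$ starts from a Poisson point process of intensity $n\lambda$. Each particle dies at rate $r$, and at rate $r$ it is replaced by two children at its position. Let $\mathscr T$ be the $\sigma$-algebra generated by the initial configuration and the whole genealogy up to time $T$. The particles carry independent Brownian motions $W_i$, independent of $\mathscr T$, and move according to
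\[
dX_i(t)=v_i(t,\bX_t)\,dt+\sigma\,dW_i(t).
\]
Between branching times this equation has a unique strong solution \cite{Ve}. Let $\mathscr F_s$ be the history of the genealogy and of the motions up to time $s$.

Let $I_s$ be the set of particles alive at time $s$. For $s<t$, let $I_{s,t}\subset I_s$ consist of those with a descendant in $I_t$, where a particle counts as its own descendant. If a quantity attached to particle $i$ is evaluated before the birth of $i$, it refers to the ancestor of $i$ alive at that time.

Given $\mathscr F_s$, the number of descendants at time $t$ of a particle in $I_s$ has mean one, and it is positive with probability $(1+r(t-s))^{-1}$. Hence, for nonnegative $\mathscr F_s$-measurable $Y_i(s)$,
\begin{equation}\label{manytoone}
\E\sum_{j\in I_T}Y_j(s)=\E\sum_{i\in I_s}Y_i(s),\qquad
\E\sum_{i\in I_{s,t}}Y_i(s)\le\frac{2}{n\gamma(t-s)}\,\E\sum_{i\in I_s}Y_i(s).
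\end{equation}

Given $\mathscr T$, there are finitely many particles and the $W_i$ are still Brownian motions. We may therefore apply Girsanov's theorem and Gaussian integration by parts conditionally on $\mathscr T$, with integrands adapted to $(\mathscr F_s\vee\mathscr T)$. In particular, the time marginals $\pi_t,\pi'_t$ for two drift fields $v,v'$ are equivalent, and
\begin{equation}\label{girs}
H(\pi_t|\pi'_t)\le\frac1{2\sigma^2}\int_0^t\pi_s\Big(\sum_i|v_i-v_i'|^2\Big)ds .
\end{equation}
If $\sum_i|v_i-v_i'|^2\le C$ everywhere, then also $\pi'_t((d\pi_t/d\pi_t')^2)\le e^{Ct/\sigma^2}$.

\subsection{Poisson samples of a controlled superprocess}

Let $\Pi_\nu$ be the law on $\mathbf E$ of a Poisson point process with intensity $n\nu$. Under $\Pi_\nu$ we have $\mu_\bx\to\nu$ in probability as $n\to\infty$.

Let $\mu$ be a superprocess with drift $\beta$. For each $t$, let $\bN_t$ have conditional law $\Pi_{\mu_t}$ given $(\mu,\beta)$, and let $\pi_t=\E\,\Pi_{\mu_t}$ be its law. Define
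\begin{equation}\label{proj}
\hat\beta_i(t,\bx)=\E[\beta_t(x_i)\mid\bN_t=\bx].
\end{equation}
This is a Radon--Nikodym derivative with respect to $dt\,\pi_t(d\bx)$, and we choose a version that is a drift field. By Jensen's inequality,
\begin{equation}\label{jensen}
\frac1n\int_0^T\pi_t\Big(\sum_i|\hat\beta_i|^2\Big)dt\le\E\int_0^T\la|\beta_t|^2,\mu_t\ra\,dt .
\end{equation}

\begin{proposition}\label{poisson}
For every $t$, $\pi_t$ is the law at time $t$ of the particle system with drift field $\hat\beta$.
\end{proposition}
\begin{proof}
Let $\varphi\in C_b^2(\R^d)$, and let $f=\varphi^{\otimes k}$ on $(\R^d)^k$ and $f=0$ elsewhere. Then
\[
F(\nu):=\Pi_\nu(f)=e^{-n|\nu|}\la n\varphi,\nu\ra^k/k!
\]
is a smooth function of two linear functionals, so the finite-dimensional It\^o formula applies to $F(\mu_t)$. The linear derivatives of $F$ are
\[
\frac{\delta F}{\delta\nu}(\nu,y)=n\Pi_\nu\big(f(\cdot+y)-f\big),\qquad
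\frac{\delta^2F}{\delta\nu^2}(\nu,y,y)=n^2\Pi_\nu\big(f(\cdot+y+y)-2f(\cdot+y)+f\big).
\]
Take expectations and use the Mecke formula $\int\Pi_\nu(g(y,\cdot+y))\,n\nu(dy)=\Pi_\nu(\sum_ig(x_i,\bx))$. Writing $\pi^k_t$ for the restriction of $\pi_t$ to $(\R^d)^k$, we obtain
\begin{equation}\label{FP}
\pi^k_t(f)=\pi^k_0(f)+\int_0^t\Big[\pi^k_s\Big(\frac{\sigma^2}2\Delta f+\hat\beta\cdot\nabla f-2rkf\Big)+(\mathcal J\pi_s)^k(f)\Big]ds,
\end{equation}
where $\mathcal J\pi(f)=r\,\pi\big(\sum_i[f(\bx+x_i)+f(\bx-x_i)]\big)$.

By polarization and symmetry, \eqref{FP} holds for all complex exponentials on $(\R^d)^k$. It is therefore equivalent to its Duhamel form with the heat semigroup $G_t$. Regard the finite measure $(\mathcal J\pi_s)^k$ as a given source. Since $\|G_t\operatorname{div}m\|_{TV}\le Ct^{-1/2}\|m\|_{TV}$, the Duhamel equation has only one solution that is bounded in total variation. Let $U_{s,t}$ act on measures on $(\R^d)^k$ as the transition kernel of the diffusion with drift $\hat\beta$, killed at rate $2rk$. This kernel provides a solution, so
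\[
\pi_t=U_{0,t}\pi_0+\int_0^tU_{s,t}\mathcal J\pi_s\,ds .
\]
The operators $U$ and $\mathcal J$ are positive. Iterating the identity shows that, for every $l$, $\pi_t$ dominates the law of $\bX_t$ restricted to the event that at most $l$ births and deaths have occurred. The particle system does not explode, so $\pi_t$ dominates the law of $\bX_t$. Both are probability measures, and hence they are equal.
\end{proof}

\section{Krylov-type estimate for controlled superprocesses}\label{sec3}

\subsection{The entropy of the time marginals}

\begin{theorem}[Krylov-type estimate]\label{main}
Let $\mu$ be a superprocess with bounded predictable drift $\beta$, started from $\lambda$. Let $P_t$ be the law of $\mu_t$, and let $Q_t$ be the law at time $t$ of the superprocess with zero drift started from $\lambda$. Then
\begin{equation}\label{mainineq}
\int_0^TH(P_t|Q_t)\,dt\le\frac8{\gamma\sigma^2}\,\E\int_0^T\la|\beta_t|^2,\mu_t\ra\,dt .
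\end{equation}
\end{theorem}

We prepare the proof with a deterministic lemma and its version on the genealogical tree. For $z>0$ put
\[
\Psi(z)=\frac8\pi\,\frac{\sqrt z}{1+z},\qquad\psi(z)=\Psi'(z),
\]
and let $\psi=0$ on $(-\infty,0]$. Then $\psi$ is integrable and has integral zero. For $F\in L^2(0,T;\R^d)$ and $0\le s<t\le T$, define
\begin{equation}\label{K}
\cK_tF(s)=\int_0^s\frac1{t-s}\,\psi\Big(\frac{s-u}{t-s}\Big)F(u)\,du .
\end{equation}
This value depends only on $F|_{[0,s]}$, and $\|\cK_tF\|_\infty\le\|\psi\|_1\|F\|_\infty$.

\begin{lemma}\label{LP}
For every $t\in(0,T]$,
\begin{equation}\label{reproduce}
\int_0^t\cK_tF(s)\,ds=\int_0^tF(s)\,ds .
\end{equation}
Moreover,
\begin{equation}\label{square}
\int_0^T\!\!\int_0^t\frac{|\cK_tF(s)|^2}{t-s}\,ds\,dt\le8\int_0^T|F(s)|^2ds .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $u<t$, the substitution $z=(s-u)/(t-s)$ gives $ds/(t-s)=dz/(1+z)$. Thus
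\[
\int_u^t\psi\Big(\frac{s-u}{t-s}\Big)\frac{ds}{t-s}=\int_0^\infty\frac{\psi(z)}{1+z}\,dz=\frac8\pi\int_0^\infty\frac{\sqrt z}{(1+z)^3}\,dz=1 .
\]
Fubini's theorem gives \eqref{reproduce}.

Let $g(y)=(1+y)^{-3/2}\one_{y>0}$. Direct integration shows that $\Psi(z)=\frac4\pi\int_0^z(z-y)^{-1/2}g(y)\,dy$. Hence the Laplace transform of $\psi$ at $p$ equals $4\sqrt{p/\pi}$ times that of $g$. Both functions are integrable, so this identity extends to the imaginary axis. For the Fourier transforms we get
\[
\int_0^\infty|\hat\psi(\xi)|^2\frac{d\xi}{\xi}=\frac{16}\pi\int_0^\infty|\hat g(\xi)|^2d\xi=16\|g\|_2^2=8 .
\]
Extend $F$ by zero and put $\psi_w=w^{-1}\psi(\cdot/w)$. Then $\cK_tF(s)=\psi_{t-s}*F(s)$. The left side of \eqref{square} is therefore at most $\int_0^\infty\|\psi_w*F\|_2^2\,dw/w$, which equals $8\|F\|_2^2$ by Plancherel's theorem.
\end{proof}

\begin{lemma}\label{tree}
In a particle system with any drift field, let $F_i(s)$, $i\in I_s$, be $(\mathscr F_s)$-progressively measurable, with $\E\int_0^T\sum_{i\in I_s}|F_i(s)|^2ds<\infty$. Define $\cK_tF_i(s)$ by applying \eqref{K} along the ancestral line of $i$. Then
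\[
\int_0^T\E\int_0^t\sum_{i\in I_{s,t}}|\cK_tF_i(s)|^2\,ds\,dt\le\frac{16}{n\gamma}\,\E\int_0^T\sum_{i\in I_s}|F_i(s)|^2ds .
\]
\end{lemma}
\begin{proof}
The variable $\cK_tF_i(s)$ is $\mathscr F_s$-measurable. By both parts of \eqref{manytoone}, the left side is at most
\[
\frac2{n\gamma}\,\E\sum_{j\in I_T}\int_0^T\!\!\int_0^t\frac{|\cK_tF_j(s)|^2}{t-s}\,ds\,dt .
\]
Apply \eqref{square} to the ancestral line of each $j\in I_T$, and then use the first part of \eqref{manytoone} again.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Fix $n$, and let $\pi_t$ and $\pi^0_t$ be the laws of the Poisson samples associated with $P_t$ and $Q_t$. By Proposition \ref{poisson}, they are the marginals of the particle systems with drift fields $\hat\beta$ and $0$. We work with the first system, on a space with probability $\PP$, and put $F_i(s)=\hat\beta_i(s,\bX_s)$.

Fix $t$ and define
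\[
\theta_i(s)=\sigma^{-1}\,\cK_tF_i(s)\,\one_{\{i\in I_{s,t}\}},\qquad d\widetilde W_i=dW_i+\theta_i\,ds\qquad(s<t).
\]
The process $\theta$ is bounded and adapted to $(\mathscr F_s\vee\mathscr T)$. If $j\in I_t$, then the ancestor of $j$ at each time $s<t$ belongs to $I_{s,t}$. So \eqref{reproduce} gives
\begin{equation}\label{sameend}
X_j(t)=X_j(0)+\int_0^tF_j(s)\,ds+\sigma\int_0^tdW_j(s)=X_j(0)+\sigma\int_0^td\widetilde W_j(s).
\end{equation}
Define $\widetilde\PP$ by
\[
\frac{d\widetilde\PP}{d\PP}=\exp\Big(-\int_0^t\sum_{i\in I_s}\theta_i\cdot dW_i-\frac12\int_0^t\sum_{i\in I_s}|\theta_i|^2ds\Big).
\]
This density has conditional mean one given $\mathscr T$, so the two probabilities agree on $\mathscr T$. Under $\widetilde\PP$, and given $\mathscr T$, the $\widetilde W_i$ are independent Brownian motions. By \eqref{sameend}, the configuration $\bX_t$ has law $\pi_t^0$ under $\widetilde\PP$. It has law $\pi_t$ under $\PP$. Therefore
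\[
H(\pi_t|\pi^0_t)\le H(\PP|\widetilde\PP)=\frac1{2\sigma^2}\,\E\int_0^t\sum_{i\in I_{s,t}}|\cK_tF_i(s)|^2ds .
\]
Integrating in $t$ and using Lemma \ref{tree} and \eqref{jensen}, we find
\[
\int_0^TH(\pi_t|\pi_t^0)\,dt\le\frac8{\gamma\sigma^2}\,\E\int_0^T\la|\beta_t|^2,\mu_t\ra\,dt .
\]
As $n\to\infty$, the images of $\pi_t$ and $\pi_t^0$ under $\bx\mapsto\mu_\bx$ converge weakly to $P_t$ and $Q_t$. Hence $H(P_t|Q_t)\le\liminf_nH(\pi_t|\pi_t^0)$, and Fatou's lemma gives \eqref{mainineq}.
\end{proof}

\subsection{Some corollaries}

\begin{corollary}\label{ac}
For every superprocess with bounded predictable drift, $P_t\ll Q_t$ for almost every $t$.
\end{corollary}

Thus any property that super-Brownian motion has almost surely at each fixed positive time holds, at almost every time, under any bounded control of the drift.

The next corollary is the form of the estimate used for existence. The role of Lebesgue measure is played by the finite measure
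\[
\bm(dt,dx,d\nu)=dt\,\nu(dx)\,Q_t(d\nu)\qquad\text{on }[0,T]\times\R^d\times M(\R^d).
\]
Let $\mathscr R_B$ be the weak closure of the set of laws in Lemma \ref{standard}(ii). It is compact.

\begin{corollary}\label{occupation}
For all $B,\varepsilon>0$ there is $\delta>0$ such that, for every Borel function $0\le g\le1$ with $\bm(g)\le\delta$,
\[
\sup_{P\in\mathscr R_B}\E^P\int_0^T\la g(t,\cdot,\mu_t),\mu_t\ra\,dt\le\varepsilon .
\]
\end{corollary}
\begin{proof}
Put $\bar P=T^{-1}dt\,P_t(d\nu)$ and $\bar Q=T^{-1}dt\,Q_t(d\nu)$. By Theorem \ref{main} and lower semicontinuity, $H(\bar P|\bar Q)\le8B^2|\lambda|/(\gamma\sigma^2)$ for all $P\in\mathscr R_B$. Let $G(t,\nu)=\la g(t,\cdot,\nu),\nu\ra\le|\nu|$. For $\eta>0$, Lemma \ref{standard}(i) and the Cauchy--Schwarz inequality give
\[
\bar P(G)\le\eta+C\,\bar P(G>\eta)^{1/2}.
\]
Since $\bar Q(G>\eta)\le\delta/(T\eta)$, inequality \eqref{entineq} shows that $\bar P(G>\eta)\to0$ as $\delta\to0$, uniformly in $P$ and $g$. Choose $\eta$ first and then $\delta$.
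\end{proof}

\section{Existence and uniqueness for feedback controls}\label{sec4}

\subsection{Existence for Borel drifts}

\begin{theorem}[Existence and stability]\label{existence}
Let $b:[0,T]\times\R^d\times M(\R^d)\to\R^d$ be bounded and Borel, and let $\lambda\in M(\R^d)$.
\begin{itemize}
\item[(i)] $\mathrm{MP}(b,\lambda)$ has a solution.
\item[(ii)] Let $b^k$ be uniformly bounded Borel drifts with $b^k\to b$ in $L^1(\bm)$, and let $P^k$ solve $\mathrm{MP}(b^k,\lambda)$. Then $(P^k)$ is tight and every limit point solves $\mathrm{MP}(b,\lambda)$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with (ii). Let $B$ bound all the drifts. Tightness is Lemma \ref{standard}(ii), so assume that $P^k\to P\in\mathscr R_B$. Fix $F$ and $\varphi$ as in \eqref{MPF}, times $s<t$, and a bounded continuous functional $Z$ of the path up to time $s$. For a feedback drift $c$, let $D(c)$ be $Z$ times the increment over $[s,t]$ of the expression \eqref{MPF} with drift $c$. Then $\E^{P^k}D(b^k)=0$, and
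\[
|D(c)-D(c')|\le C\int_0^T\la|c-c'|(u,\cdot,\mu_u),\mu_u\ra\,du .
\]
Lipschitz drifts bounded by $B$ approximate $b$ in $L^1(\bm)$. Given $\varepsilon>0$, Corollary \ref{occupation} therefore provides such a drift $c$ with
\[
\E^P|D(c)-D(b)|\le\varepsilon,\qquad\limsup_k\E^{P^k}|D(c)-D(b^k)|\le\varepsilon .
\]
The functional $D(c)$ is continuous, and it is uniformly integrable by Lemma \ref{standard}(i). So $\E^{P^k}D(c)\to\E^PD(c)$, and $|\E^PD(b)|\le2\varepsilon$. This proves (ii).

For (i), apply (ii) to uniformly bounded Lipschitz approximations of $b$, using Lemma \ref{standard}(iii).
\end{proof}

\begin{corollary}\label{closedloop}
Let $A$ be a compact set of actions and let $b(x,\mu,a)$ be bounded and Borel. For every Borel map $\alpha:[0,T]\times M(\R^d)\times\R^d\to A$ and every initial condition, there is a superprocess with drift $b(x,\mu_t,\alpha(t,\mu_t,x))$.
\end{corollary}

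In particular, when $\sigma$ and $\gamma$ are positive constants, the hypothesis of \cite[Theorem 4.4(ii)]{Li} that the minimizing feedback is realized by a control rule is always satisfied.

\begin{remark}
Theorem \ref{existence} covers local interactions. Let $d=1$, let $h:[0,\infty]\to\R$ be bounded and Borel, and take
\[
b(x,\mu)=h\Big(\limsup_{k\to\infty}\tfrac k2\,\mu\big([x-\tfrac1k,x+\tfrac1k]\big)\Big).
\]
One-dimensional super-Brownian motion has a continuous density at positive times \cite{KS}. By Corollary \ref{ac}, so does any solution of $\mathrm{MP}(b,\lambda)$ at almost every time. We thus obtain a martingale solution of
$\partial_tu=\frac{\sigma^2}2\partial_x^2u-\partial_x(u\,h(u))+\sqrt{\gamma u}\,\dot W$.
\end{remark}

\subsection{Uniqueness for continuous drifts and their perturbations}

\begin{theorem}[Uniqueness]\label{uniqueness}
Let $b=b^c+b^m$, where $b^c$ is bounded and continuous on $[0,T]\times\R^d\times M(\R^d)$, and $b^m$ is bounded and Borel with
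\begin{equation}\label{small}
\sup_{t,\nu}\int_{\R^d}|b^m(t,x,\nu)|^2\,\nu(dx)<\frac{\gamma\sigma^2}{16}.
\end{equation}
Then $\mathrm{MP}(b,\lambda)$ has exactly one solution for every $\lambda\in M(\R^d)$.
\end{theorem}

We need a linear version of Theorem \ref{main}, relative to a smooth reference drift. Fix $b_0\in C_c^\infty(\R^d;\R^d)$, with Lipschitz constant $\ell$, and a horizon $\tau\le T$. Put
\[
K=\frac{4e^{2\ell\tau}}{\sigma\sqrt\gamma}.
\]
In this subsection, $Q_t$ is the marginal of the superprocess with drift $b_0$, and $\pi_t^0$ is the law of its Poisson sample. By Proposition \ref{poisson}, $\pi^0_t$ is also the marginal of the particle system with drift field $b_0(x_i)$. For a scalar function $\rho$ and a family of vectors $F=(F_i)$ on $[0,\tau]\times\mathbf E$, set
\[
\|\rho\|^2=\int_0^\tau\pi^0_t(\rho_t^2)\,dt,\qquad\|F\|^2=\int_0^\tau\pi_t^0\Big(\frac1n\sum_i|F_i|^2\Big)dt .
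\]

\begin{lemma}\label{L2}
Let $\pi_t=\rho_t\pi_t^0$ and $\pi_t'=\rho'_t\pi^0_t$ be the marginals of the particle systems with drift fields $b_0(x_i)+v_i$ and $b_0(x_i)+v_i'$. Then
\[
\|\rho-\rho'\|\le K\,\|\rho v-\rho'v'\| .
\]
\end{lemma}
\begin{proof}
Put $F=\rho v-\rho'v'$ and assume that $\|F\|<\infty$. Fix $t\le\tau$ and a smooth compactly supported function $f$ on $\mathbf E$. Expectations below refer to the reference system, with drift $b_0$.

The genealogy does not depend on the positions, and the flow of $b_0$ is smooth. Hence $u(s,\bx)=\E[f(\bX_t)\mid\bX_s=\bx]$ is a classical solution of the backward equation, with bounded spatial derivatives. Apply It\^o's formula to $u$ along each of the two perturbed systems and subtract. This gives
\begin{equation}\label{duhamel}
\pi_t(f)-\pi'_t(f)=\E\int_0^t\sum_{i\in I_s}F_i(s)\cdot\nabla_iu(s,\bX_s)\,ds,\qquad F_i(s):=F_i(s,\bX_s).
\end{equation}
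Along each ancestral line, let $J_i$ solve $\dot J_i=\nabla b_0(X_i)J_i$ with $J_i(0)=\mathrm{Id}$. The operator norms of $J_i$ and $J_i^{-1}$ are at most $e^{\ell\tau}$. Differentiating the flow, and then using \eqref{reproduce}, we see that \eqref{duhamel} equals
\[
\E\sum_{j\in I_t}\nabla_jf(\bX_t)\cdot J_j(t)\int_0^tJ_j^{-1}F_j(s)\,ds
=\E\sum_{j\in I_t}\nabla_jf(\bX_t)\cdot J_j(t)\int_0^t\cK_t(J_j^{-1}F_j)(s)\,ds .
\]
The last sum is the derivative of $f(\bX_t)$ when each $dW_i$ is perturbed in the direction $\theta^t_i\,ds$, where
\[
\theta_i^t(s)=\sigma^{-1}J_i(s)\,\cK_t(J_i^{-1}F_i)(s)\,\one_{\{i\in I_{s,t}\}}.
\]
This process is adapted to $(\mathscr F_s\vee\mathscr T)$. Put $c_t^2=\E\int_0^t\sum_{i\in I_s}|\theta_i^t|^2ds$. Lemma \ref{tree} gives $\int_0^\tau c_t^2\,dt\le K^2\|F\|^2$. Whenever $c_t<\infty$, Gaussian integration by parts given $\mathscr T$ yields
\[
|\pi_t(f)-\pi_t'(f)|=\Big|\E\Big[f(\bX_t)\int_0^t\sum_{i\in I_s}\theta^t_i\cdot dW_i\Big]\Big|\le c_t\,\pi_t^0(f^2)^{1/2}.
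\]
Since $f$ is arbitrary, $\pi_t^0((\rho_t-\rho'_t)^2)\le c_t^2$. Integrate in $t$.
\end{proof}

\begin{proposition}\label{local}
Let $b=b_0+q$, where $q$ is bounded and Borel and
\[
\kappa:=\sup_{t,\nu}\la|q(t,\cdot,\nu)|^2,\nu\ra<\gamma\sigma^2/16 .
\]
Then the martingale problem with drift $b$ has at most one solution from each initial time and measure.
\end{proposition}
\begin{proof}
Choose $\tau>0$ and $\kappa'>\kappa$ with $K^2\kappa'<1$. This choice does not depend on the initial condition. Let $\mathbf Q=dt\,Q_t(d\nu)$ on $[0,\tau]\times M(\R^d)$.

\emph{Step 1: every solution has a density in $L^2(\mathbf Q)$.} Let $P$ be a solution, with Poisson samples $\bN_t$ of law $\pi_t$. The projected drift \eqref{proj} is $b_0(x_i)+v_i$, where $v_i=\E[q(t,x_i,\mu_t)\mid\bN_t=\bx]$. Put
\[
Y=\frac1n\sum_i|v_i(t,\bN_t)|^2,\qquad S=\frac1n\sum_{x\in\bN_t}|q(t,x,\mu_t)|^2 .
\]
Then $Y\le\E[S\mid\bN_t]$. Given $\mu_t$, the Poisson sum $S$ has mean at most $\kappa$, and its second and fourth cumulants are at most $C/n$ and $C/n^3$. By Jensen's inequality, for almost every $t$,
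\begin{equation}\label{tail}
\E[Y\one_{Y>\kappa'}]\le C\,\E(Y-\kappa)_+^4\le C\,\E(S-\kappa)_+^4\le C/n^2 .
\end{equation}
Let $\tilde v=v$ where $n^{-1}\sum_i|v_i|^2\le\kappa'$, and $\tilde v=0$ elsewhere. Let $\tilde\pi_t=\tilde\rho_t\pi_t^0$ be the marginals for the drift field $b_0(x_i)+\tilde v_i$. By Proposition \ref{poisson}, \eqref{girs} and \eqref{tail}, we have $H(\pi_t|\tilde\pi_t)\le C/n$. So $\pi_t-\tilde\pi_t\to0$ in total variation.

Since $\sum_i|\tilde v_i|^2\le n\kappa'$, the norm $\|\tilde\rho\|$ is finite. Lemma \ref{L2} with $v'=0$ gives $\|\tilde\rho-1\|\le K\sqrt{\kappa'}\,\|\tilde\rho\|$. Hence
\[
\|\tilde\rho\|\le C_0:=\frac{\sqrt\tau}{1-K\sqrt{\kappa'}}\qquad\text{for every }n.
\]
For bounded continuous $G(t,\nu)$ it follows that
\[
\Big|\int_0^\tau P_t(G(t,\cdot))\,dt\Big|=\lim_n\Big|\int_0^\tau\!\!\int G(t,\mu_\bx)\,\tilde\pi_t(d\bx)\,dt\Big|\le C_0\|G\|_{L^2(\mathbf Q)} .
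\]
Thus $dt\,P_t(d\nu)=\varrho\,\mathbf Q$ for some $\varrho\in L^2(\mathbf Q)$.

\emph{Step 2: contraction.} Let $P,P'$ be two solutions, with densities $\varrho,\varrho'$. Let $\rho,\rho'$ be the densities of their Poisson samples with respect to $\pi^0$, and let $v,v'$ be as in Step 1. Under the measure $\mathbf Q(dt,d\nu)\Pi_\nu(d\bx)$, the conditional expectations given $(t,\bx)$ of
\[
\varrho-\varrho'\qquad\text{and}\qquad(\varrho-\varrho')\,q(t,x_i,\nu)
\]
are $\rho-\rho'$ and $\rho v_i-\rho'v_i'$ respectively. By Jensen's inequality,
\[
\|\rho v-\rho'v'\|^2\le\int(\varrho-\varrho')^2\,\la|q(t,\cdot,\nu)|^2,\nu\ra\,d\mathbf Q\le\kappa\,\|\varrho-\varrho'\|^2_{L^2(\mathbf Q)} .
\]
Lemma \ref{L2} now gives $\|\rho-\rho'\|\le K\sqrt\kappa\,\|\varrho-\varrho'\|_{L^2(\mathbf Q)}$ for every $n$. Testing against $G(t,\mu_\bx)$ as in Step 1, we obtain
\[
\|\varrho-\varrho'\|_{L^2(\mathbf Q)}\le\liminf_n\|\rho-\rho'\|\le K\sqrt\kappa\,\|\varrho-\varrho'\|_{L^2(\mathbf Q)} .
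\]
Hence $\varrho=\varrho'$. By continuity of paths, $P_t=P_t'$ for all $t\le\tau$.

The same holds from every initial time and measure. Regular conditional laws of a solution are again solutions, because countably many test functions determine the martingale problem. So the finite-dimensional distributions along any time grid of mesh at most $\tau$ are uniquely determined.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniqueness}]
Existence is Theorem \ref{existence}. Fix $z=(t_0,\nu_0)$ and choose $b_0\in C_c^\infty$ close to $b^c(t_0,\cdot,\nu_0)$ in $L^2(\nu_0)$. The map $(t,\nu)\mapsto\la|b^c(t,\cdot,\nu)-b_0|^2,\nu\ra$ is continuous. By \eqref{small} and the triangle inequality, we can choose $b_0$ and $\epsilon_z>0$ so that the supremum of $\la|b(t,\cdot,\nu)-b_0|^2,\nu\ra$ over the open ball $B(z,2\epsilon_z)$ is less than $\gamma\sigma^2/16$.

Let $b^z=b$ when $(t,\nu)$ lies in this ball, and $b^z=b_0$ otherwise. By Theorem \ref{existence} and Proposition \ref{local}, the problem with drift $b^z$ is well posed from every initial condition. Its solution depends measurably on the initial condition, since the graph of this map is Borel.

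We conclude by localization, as in \cite[Section 6.6]{SV}. Cover $[0,T]\times M(\R^d)$ by countably many balls $B(z_l,\epsilon_{z_l})$. Put $T_0=0$. Given $T_j$, let $l$ be the first index with $(T_j,\mu_{T_j})\in B(z_l,\epsilon_{z_l})$, and let $T_{j+1}$ be the next exit time from $B(z_l,2\epsilon_{z_l})$, capped at $T$. The graph of a continuous path is compact, so only finitely many indices $l$ occur, and $T_j=T$ for large $j$.

Take a solution of $\mathrm{MP}(b,\lambda)$, condition it on the path up to $T_j$, and continue it after $T_{j+1}$ with the solution for $b^{z_l}$. The result solves the problem for $b^{z_l}$ from $(T_j,\mu_{T_j})$, and is therefore uniquely determined. By induction, the law of the path up to each $T_j$ is unique.
\end{proof}

\section{Counterexamples for general feedback controls}\label{sec5}

In finite dimensions, with a constant nondegenerate diffusion matrix, Girsanov's theorem gives existence and uniqueness for all bounded predictable drifts. Krylov's theorem gives existence for bounded, uniformly elliptic Borel Markov diffusion coefficients. None of these statements extends to superprocesses.

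\begin{theorem}[Failure of uniqueness]\label{nonunique}
There is an absolute constant $C_*$ with the following property. For all $d,T,\sigma,\gamma$, there are $\lambda\in M(\R^d)$ and a bounded Borel drift $b(t,x,\nu)$, continuous in $(x,\nu)$ for each fixed $t$, such that
\[
\sup_{t,\nu}\la|b(t,\cdot,\nu)|^2,\nu\ra\le C_*\gamma\sigma^2
\]
and $\mathrm{MP}(b,\lambda)$ has at least two solutions.
\end{theorem}

\begin{theorem}[Failure of existence]\label{nonexist}
Let $\mathbf e$ be the first coordinate vector of $\R^d$.
\begin{itemize}
\item[(i)] For all $\sigma,\gamma,B>0$ there is a predictable process $\alpha$ on $C([0,T];M(\R^d))$, with values in $\{-B,B\}$, such that no superprocess with drift $\alpha_t(\mu_\cdot)\mathbf e$ starts from a nonzero measure.
\item[(ii)] Let $\sigma_1,\sigma_2,\gamma_1,\gamma_2>0$ satisfy $\gamma_1/\sigma_1^2\ne\gamma_2/\sigma_2^2$. There is a Borel map $\alpha:M(\R^d)\to\{1,2\}$ such that the martingale problem with zero drift, volatility $\sigma_{\alpha(\mu_t)}$ and branching rate $\gamma_{\alpha(\mu_t)}$ has no solution from any nonzero measure.
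\end{itemize}
\end{theorem}

In particular, neither the existence nor the uniqueness assertion of \cite[Proposition 3.1(2)]{Oc} holds for all predictable controls.

\subsection{Fourier coefficients}

Take $\sigma=1$, and allow the branching rate in Definition \ref{defMP} to be a bounded nonnegative predictable process $\gamma_t$. For $\xi\in\R$ put
\[
\hat\nu(\xi)=\int e^{\mathrm i\xi x^1}\nu(dx),\qquad\hat\cM_t(\xi)=\cM_t(e^{\mathrm i\xi x^1}),
\]
where $x^1=x\cdot\mathbf e$.

\begin{lemma}\label{fourier}
Let $|\xi|\ge1$. Then $\|\hat\mu_t(\xi)\|_{L^4}\le C_s/|\xi|$ for $0<s\le t\le T$. If $\hat\lambda(\xi)=0$, then also $\E\sup_{t\le T}|\hat\mu_t(\xi)|\le C|\xi|^{-1/2}$. The constants depend only on $T$, $|\lambda|$, the bounds for $\beta$ and $\gamma_t$, and, for $C_s$, on $s$.
\end{lemma}
\begin{proof}
By \eqref{MP},
\begin{equation}\label{mild}
\hat\mu_t(\xi)=e^{-\xi^2t/2}\hat\lambda(\xi)+\mathrm i\xi\int_0^te^{-\xi^2(t-u)/2}\la\beta^1_ue^{\mathrm i\xi x^1},\mu_u\ra\,du+\int_0^te^{-\xi^2(t-u)/2}\,d\hat\cM_u(\xi).
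\end{equation}
The second term is at most $C\sup_u|\mu_u|/|\xi|$ in modulus. The third has $L^4$ norm at most $C/|\xi|$, by the Burkholder--Davis--Gundy inequality. This proves the first bound.

Integration by parts writes the third term as
\[
e^{-\xi^2t/2}\hat\cM_t+\frac{\xi^2}2\int_0^te^{-\xi^2(t-u)/2}(\hat\cM_t-\hat\cM_u)\,du .
\]
This is bounded by $C|\xi|^{-1/2}$ times the $\frac14$-H\"older seminorm of $\hat\cM(\xi)$. By Kolmogorov's criterion, the expectation of that seminorm is bounded uniformly in $\xi$.
\end{proof}

The next lemma recovers the branching rate from the current state, and the drift from the path. Put
\[
\Gamma_N(\nu)=\frac1N\sum_{j=1}^N4^j|\hat\nu(2^j)|^2,\qquad z^j_t=\hat\mu_t(2^j).
\]

\begin{lemma}\label{reading}
Suppose that the drift is $\alpha_t\mathbf e$, with $\alpha$ bounded, predictable and independent of $x$. Let $N\to\infty$ along the perfect squares. Then, almost surely, $\Gamma_N(\mu_t)\to\gamma_t|\mu_t|$ for almost every $t$. Moreover, for fixed $0<s<t\le T$, almost surely,
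\begin{equation}\label{area}
\frac1N\sum_{j=1}^N2^j\operatorname{Im}\int_s^t\bar z_u^j\,dz_u^j\longrightarrow\int_s^t\alpha_u\gamma_u|\mu_u|\,du .
\end{equation}
\end{lemma}
\begin{proof}
Fix $s>0$ and put $m^j_t=\int_s^t\bar z^j\,d\hat\cM(2^j)$. The covariation of the real parts of $m^j$ and $m^k$, and that of their imaginary parts, have time derivatives bounded in modulus by
\[
C|z^j||z^k|\big(|\hat\mu(2^j+2^k)|+|\hat\mu(2^j-2^k)|\big).
\]
By Lemma \ref{fourier}, the expectation of this bound is at most $C2^{-j-k}\epsilon_{jk}$, where $\epsilon_{jj}=1$ and $\epsilon_{jk}=2^{-\max(j,k)}$ for $j\ne k$. Note that $\sum_{j,k\le N}\epsilon_{jk}\le CN$.

It\^o's formula gives $d|z^j|^2=(\gamma_t|\mu_t|-4^j|z^j|^2)\,dt+2\,d\operatorname{Re}m^j$. Hence
\[
4^j|z_t^j|^2=4^je^{-4^j(t-s)}|z_s^j|^2+\int_s^t4^je^{-4^j(t-u)}\gamma_u|\mu_u|\,du+R^j_t,
\]
where $R_t^j=2\int_s^t4^je^{-4^j(t-u)}\,d\operatorname{Re}m_u^j$.

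Almost surely $z_s^j\to0$, so the first term tends to zero for each $t>s$ and in $L^1(s,T)$. The second term is bounded along each path, and tends to $\gamma_t|\mu_t|$ at Lebesgue points. For the third we have $|\E R_t^jR_t^k|\le C\epsilon_{jk}$, so
\[
\E\int_s^T\Big|\frac1N\sum_{j\le N}R^j_t\Big|^2dt\le\frac CN .
\]
This is summable along the squares. Thus, almost surely, $\Gamma_N(\mu_t)\to\gamma_t|\mu_t|$ almost everywhere and in $L^1(s,T)$. Letting $s\downarrow0$ along a sequence proves the first assertion.

The left side of \eqref{area} equals
\[
\int_s^t\alpha_u\Gamma_N(\mu_u)\,du+\frac1N\sum_{j\le N}2^j\operatorname{Im}m_t^j .
\]
The last term has second moment at most $C/N$, and \eqref{area} follows.
\end{proof}

By \eqref{area}, superprocesses with the same constants $\sigma,\gamma$, the same nonzero initial measure and different constant drifts have mutually singular path laws. So Theorem \ref{main} has no analogue on path space.

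\subsection{Proof of Theorem \ref{nonunique}}

The drift will store a sign in a Fourier coefficient, which remembers it for a time of order $\xi^{-2}$. Each stored sign is the majority of three signs stored earlier at higher frequencies. The votes correct the errors caused by branching, so that a sign can be passed down from infinite frequency.

\begin{proof}
It suffices to treat $\sigma=1$ and one absolute constant $\gamma=\gamma_0$, with $\la|b|^2,\nu\ra\le3$. Indeed, dilating space by $\sigma$ and multiplying masses by $\gamma/\gamma_0$ then gives the theorem with $C_*=3/\gamma_0$. Set
\[
L=1000,\qquad g=\frac1{80L^2},\qquad\eta=\frac g5,\qquad a=\frac{2g}5,\qquad\gamma_0=\frac{a^2}{200\log40}.
\]
Let $\lambda$ be a probability measure with $\hat\lambda(\xi)=0$ for $|\xi|\ge1$; for instance, let its first marginal have the Fej\'er density. A large number $\xi_*\ge1$ will be chosen in Step 2.

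\emph{Step 1: the drift.} Consider the rooted ternary tree, with root $\varnothing$, and write $|v|$ for the depth of a node $v$. Give the $3^k$ nodes of depth $k$ equally spaced frequencies $\xi_v\in[\xi_*L^k,2\xi_*L^k)$, with spacing $\xi_*(L/3)^k$. Then
\begin{equation}\label{gap}
|\xi_u-\xi_v|\ge\xi_*(L/3)^{\max(|u|,|v|)}\qquad(u\ne v).
\end{equation}
Put $\tau_k=\frac1{40}(\xi_*L^k)^{-2}$ and $s_\varnothing=0$. If $|v|=k$, its three children $u$ receive the starting times $s_u=s_v$, $s_v+2\tau_{k+1}$, $s_v+4\tau_{k+1}$. The \emph{reading interval} of $v$ is
\[
R_v=[s_v+\tau_k,\;s_v+2\tau_k).
\]
The reading intervals of all strict descendants of $v$ lie in $[s_v,s_v+\tau_k)$. All reading intervals are pairwise disjoint and lie in $[0,2\tau_0)$.

Let $Z_v(\nu)=\xi_v\operatorname{Im}\hat\nu(\xi_v)$ and $c(y)=\max(-1,\min(y,1))$. Let $0\le\chi\le1$ be continuous, equal to one on $[0,2]$ and to zero on $[3,\infty)$. When $t\in R_u$ and $u$ is a child of $v$, define
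\begin{equation}\label{baddrift}
b(t,x,\nu)=\chi(|\nu|)\,c\big(Z_u(\nu)/a\big)\cos(\xi_vx^1)\,\mathbf e .
\end{equation}
Put $b=0$ at all other times. This drift has the required regularity, $|b|\le1$, and $\la|b|^2,\nu\ra\le3$.

For $N\ge1$, define $b^N$ by replacing $c(Z_u/a)$ with $1$ in \eqref{baddrift} whenever $|u|=N$. By Theorem \ref{existence}, $\mathrm{MP}(b^N,\lambda)$ has a solution $P^N$. In Steps 2--4 we work under $P^N$.

\emph{Step 2: the modes are almost orthogonal.} Let
\[
\Xi_t=\big||\mu_t|-1\big|+\sum_{u,v}|\hat\mu_t(\xi_u+\xi_v)|+\sum_{u\ne v}|\hat\mu_t(\xi_u-\xi_v)| .
\]
By Lemma \ref{fourier} and \eqref{gap}, once $2\tau_0\le T$ we have
\[
\E\sup_{t\le2\tau_0}\Xi_t\le C\tau_0^{1/2}+C\xi_*^{-1/2}\sum_{k\ge0}9^k(L/3)^{-k/2}\le C\xi_*^{-1/2},
\]
with $C$ independent of $N$ and $\xi_*$. The same bounds show that the series defining $\Xi$ converge uniformly, so $\Xi$ is continuous. Let $\zeta$ be the first time that $\Xi_t\ge\eta$. Fix $\xi_*$ so large that $2\tau_0\le T$ and $P^N(\zeta\le2\tau_0)\le1/10$ for every $N$.

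For $t\le\zeta$, consider the two Gram matrices
\[
\big(\la\cos(\xi_ux^1)\cos(\xi_vx^1),\mu_t\ra\big)_{u,v},\qquad\big(\la\sin(\xi_ux^1)\sin(\xi_vx^1),\mu_t\ra\big)_{u,v}.
\]
Each differs from $\frac12\mathrm{Id}$ by a matrix whose entries have absolute sum at most $\eta/2$. In particular, each has operator norm at most one.

\emph{Step 3: faults are rare.} By \eqref{mild}, for $t\le\zeta$ we have $Z_v(\mu_t)=D_v(t)+Y_v(t)$, where
\begin{align*}
D_v(t)&=\xi_v^2\int_0^te^{-\xi_v^2(t-s)/2}\big\la\mathbf e\cdot b^N(s,\cdot,\mu_s)\cos(\xi_vx^1),\mu_s\big\ra\,ds,\\
Y_v(t)&=\xi_v\int_0^{t\wedge\zeta}e^{-\xi_v^2(t-s)/2}\,d\cM_s\big(\sin(\xi_vx^1)\big).
\end{align*}
Let $\bar Y_v$ be the average of $|Y_v|$ over $R_v$. Call $v$ \emph{faulty} if $\bar Y_v>a/10$.

Let $S$ be a finite set of nodes. For any deterministic times $t_v$ and any signs, $\sum_{v\in S}\pm Y_v(t_v)$ is the terminal value of a continuous martingale. By Step 2, its quadratic variation is at most
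\[
\gamma_0\sum_{v\in S}\int_0^{t_v}\xi_v^2e^{-\xi_v^2(t_v-s)}ds\le\gamma_0|S| .
\]
Sum the exponential martingale inequality over the signs, and then average over $t_v\in R_v$ by Jensen's inequality. For $p>0$ this gives
\[
\E\exp\Big(p\sum_{v\in S}\bar Y_v\Big)\le\big(2e^{p^2\gamma_0/2}\big)^{|S|}.
\]
Taking $p=a/(10\gamma_0)$, we obtain
\begin{equation}\label{faults}
P^N(\text{every node of $S$ is faulty})\le\big(2e^{-a^2/(200\gamma_0)}\big)^{|S|}=20^{-|S|}.
\end{equation}

\emph{Step 4: the majority rule.} For $|v|<N$, let $o_v$ be the average of $c(Z_v(\mu_t)/a)$ over $R_v$. For $|v|=N$, put $o_v=1$. Call $v$ \emph{correct} if $o_v\ge0.9$. We claim that on the event $\{\zeta>2\tau_0\}$, a node $v$ of depth $k<N$ is correct whenever it is not faulty and has at least two correct children.

Let $t\in R_v$. At each time, $b^N$ involves at most one cosine, with a coefficient in $[-1,1]$. So replacing the Gram matrix by $\frac12\mathrm{Id}$ changes $D_v(t)$ by at most $\eta$. After this replacement, only the reading intervals of the three children of $v$ contribute. On these intervals $\xi_v^2(t-s)/2\le\xi_v^2\tau_k\le0.1$, so the exponential factor lies in $[0.9,1]$.

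Put $g_v=\xi_v^2\tau_{k+1}/2$, so that $g_v\ge g$. A correct child $u$ contributes at least $g_v(o_u-0.1)\ge0.8g_v$, and any child contributes at least $-g_v$. Therefore $D_v(t)\ge0.6g-\eta=a$. It follows that $c(Z_v(\mu_t)/a)\ge1-|Y_v(t)|/a$ on $R_v$. Thus $o_v\ge1-\bar Y_v/a\ge0.9$, which proves the claim.

Define \emph{witness sets} recursively. A node of depth $N$ has none. The witness sets of a node $v$ of smaller depth are $\{v\}$ and all unions of witness sets of two distinct children. By the claim, if $\zeta>2\tau_0$ and the root is not correct, then some witness set of the root consists entirely of faulty nodes.

Let $w_k$ be the sum of $20^{-|S|}$ over the witness sets $S$ of a node of depth $k$. Then $w_N=0$ and $w_k=\frac1{20}+3w_{k+1}^2$. By induction, $w_k\le1/10$ for all $k$. Together with \eqref{faults} and Step 2, this gives
\begin{equation}\label{root}
P^N(o_\varnothing\ge0.9)\ge0.8 .
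\end{equation}

\emph{Step 5: two solutions.} The drifts $b^N$ and $b$ agree outside a set of times of measure $3^N\tau_N$, which tends to zero. Hence $b^N\to b$ in $L^1(\bm)$. By Theorem \ref{existence}(ii), a subsequence of $(P^N)$ converges to a solution $P^+$ of $\mathrm{MP}(b,\lambda)$. Since $o_\varnothing$ is a continuous functional of the path, \eqref{root} gives $P^+(o_\varnothing\ge0.9)\ge0.8$.

Now repeat the argument with $-1$ in place of $1$ in the definition of $b^N$, reversing the signs in Step 4. We obtain a solution $P^-$ of the same problem with $P^-(o_\varnothing\le-0.9)\ge0.8$. So $P^+\ne P^-$.
\end{proof}

\subsection{Proof of Theorem \ref{nonexist}}

\begin{proof}
(i) After a dilation of space we may assume that $\sigma=1$. For dyadic times $0<s<t$, define $\operatorname{Im}\int_s^t\bar z^jdz^j$ on path space as the upper limit of its left Riemann sums along dyadic partitions, or as zero if that limit is infinite. Under any superprocess with bounded drift, the $L^2$ errors of these sums decay geometrically. So this definition agrees almost surely with the stochastic integral.

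Let $A(s,t)$ be the upper limit of the left side of \eqref{area} along the squares. It is a Borel functional of the path up to time $t$. Put $A(s,t)=0$ for $s\le0$. Let $t_l$ be the largest multiple of $2^{-l}$ strictly smaller than $t$, and define
\[
A'_t=\limsup_{l\to\infty}2^lA(t_l-2^{-l},t_l),\qquad
\alpha_t=\begin{cases}-B,&A'_t>0,\\ \phantom{-}B,&A'_t\le0.\end{cases}
\]
The process $A'$ is an upper limit of left-continuous adapted processes, so $\alpha$ is predictable.

Suppose that a superprocess with drift $\alpha_t\mathbf e$ starts from $\lambda\ne0$. By \eqref{area} and Lebesgue's differentiation theorem, almost surely $A'_t=\gamma\alpha_t|\mu_t|$ for almost every $t$. By continuity, $|\mu_t|>0$ on an initial interval. On that interval, $\alpha_t>0$ if and only if $A'_t>0$, for almost every $t$. This contradicts the definition of $\alpha$.

(ii) Put $c_i=\gamma_i/\sigma_i^2$ and $\Gamma(\nu)=\limsup_{k}\Gamma_{k^2}(\nu)$. Define $\alpha(\nu)=1$ if $\Gamma(\nu)=c_2|\nu|$, and $\alpha(\nu)=2$ otherwise. Suppose that a solution starts from $\lambda\ne0$. Change time by the inverse of $t\mapsto\int_0^t\sigma^2_{\alpha(\mu_s)}ds$. On $[0,T\min_i\sigma_i^2]$ we obtain a process, again denoted by $\mu$, with volatility one and branching rate $c_{\alpha(\mu_t)}$.

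By Lemma \ref{reading}, almost surely $\Gamma(\mu_t)=c_{\alpha(\mu_t)}|\mu_t|$ for almost every $t$. Choose such a time with $|\mu_t|>0$. If $\alpha(\mu_t)=1$, then $\Gamma(\mu_t)=c_1|\mu_t|\ne c_2|\mu_t|$. If $\alpha(\mu_t)=2$, then $\Gamma(\mu_t)=c_2|\mu_t|$. Each case contradicts the definition of $\alpha$.
\end{proof}

\section{Conclusion}

For constant positive volatility and branching rate, a bounded drift changes the time marginals of a superprocess by a finite amount of entropy, on average over time. This estimate takes the place of Krylov's inequality. It makes every bounded Borel Markov feedback in the drift admissible, and it removes the closed-loop solvability hypothesis from the verification theorem in this setting.

The same redistribution of the drift gives uniqueness for bounded continuous drifts and for small Borel perturbations of them. Smallness is measured by the scale-invariant quantity $\sup_{t,\nu}\la|b^m|^2,\nu\ra/(\gamma\sigma^2)$, and the majority construction shows that some bound on this quantity is needed. Existence does not extend to all path-dependent drifts, nor to all Borel feedbacks in the volatility or the branching rate.

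We have not determined the exact threshold between $1/16$ and $C_*$, nor whether uniqueness can fail for a time-independent Borel drift. The extension of Theorem \ref{main} to regular nonconstant $\sigma$ and $\gamma$ is also left open.

\end{document}
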